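\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\IRONfi}{\textsc{IRON}\(_{\mathrm{FI}}\)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\II}{\mathrm{I\!I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ltwo}[1]{\lVert #1\rVert_{L^2}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Stationary Law of Implicit Resolvent Optimization without Convexity\\[4pt]
\large From Flat Minima to Gauss Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Backward--Euler discretization of a noisy accelerated gradient flow is an inertial proximal method with a randomly perturbed center. On strongly convex objectives, its stationary mean-square error is known to be \(O(1/\alpha)\) in the stepsize \(\alpha\). We determine the large-step stationary law without convexity, smoothness or uniqueness of the minimizer. For every lower semicontinuous objective that grows at least quadratically at infinity, this law converges to the Gauss curvature measure of the convex hull of the global minimizers. Large implicit steps therefore select extreme minimizers, whereas the flow selects flat ones. Under quadratic growth the convergence rate is \(\alpha^{-1/4}\), and this exponent is optimal. When the minimizer is unique, the \(O(1/\alpha)\) error law holds if and only if the growth is quadratic. On a nondegenerate manifold of minimizers we compute the small-noise law in closed form at every stepsize. As \(\alpha\) grows, it passes from the flat-minima law to the Riemannian volume, and then to the curvature measure. Finally, the role of curvature does not depend on solving the subproblems globally. For any inner solver that meets a residual test, the limit is dominated by the total absolute curvature of the critical set.
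\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Leplat and Hildebrand~\cite{iron} apply Backward Euler to a stochastic accelerated flow and obtain a resolvent method, \IRONfi. For smooth strongly convex objectives they prove that its stationary mean-square error is \(O(1/\alpha)\). They also observe that the particle clouds tighten on a nonconvex example. They leave open the nonconvex theory, as well as the general convex and local Polyak--\L ojasiewicz (PL) cases.

Without strong convexity there are two questions. One is how far the iterates stay from the set of minimizers. The other is which minimizers they visit. The second question matters whenever a model has many exact fits, because the noise then decides which fit is returned. We show that the two answers are linked. The mechanism that shrinks the error also removes the preference of the flow for flat minima, and a purely geometric rule takes its place.

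\paragraph{Mathematical setup.}
We take the flow of~\cite{iron} with isotropic noise and with the damping variable at its equilibrium \(\gamma=\mu\). In terms of the physical velocity it reads
\begin{equation}\label{eq:flow}
dx_t=y_t\,dt,\qquad dy_t=-\Big(2y_t+\frac1\mu\nabla f(x_t)\Big)dt+\rho\,dW_t .
\end{equation}
Here \(\rho>0\) is the noise level. The parameter \(\mu>0\) is fixed and is no longer a convexity modulus. The stationary position law of \eqref{eq:flow} is proportional to \(\exp(-4f/(\mu\rho^2))\). Suppose the minimizers form a compact manifold on which the normal Hessian \(H\) is positive definite. By Hwang's theorem~\cite{hwang}, this law converges as \(\rho\to0\) to the \emph{flat-minima law}
\begin{equation}\label{eq:hwang}
\text{const}\cdot\det H(p)^{-1/2}\,\vol(dp).
\end{equation}

\paragraph{Minimal assumptions.}
The global results use only the first assumption below. The local result uses only the second.

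\begin{assumption}[Growth at infinity]\label{ass:growth}
The function \(f:\R^n\to\R\cup\{+\infty\}\) is proper and lower semicontinuous, and \(f(x)\ge a|x|^2-b\) for some \(a>0\) and \(b\in\R\).
\end{assumption}

The set \(S=\argmin f\) is then nonempty and compact. We normalize \(\min f=0\) and \(0\in S\), and we write \(D\) for the diameter of \(S\).

\begin{assumption}[A manifold of local minimizers]\label{ass:mb}
The set \(M\subset\R^n\) is a compact connected smooth submanifold without boundary, of positive dimension. The function \(f\) is \(C^\infty\) near \(M\), and \(\nabla f=0\) on \(M\). For each \(p\in M\), the restriction \(H(p)\) of \(\nabla^2f(p)\) to the normal space is positive definite.
\end{assumption}

For smooth functions, this local structure is equivalent to a local PL inequality~\cite{rebjock}.

\subsection{Related work.}

\emph{Stationary laws of momentum methods.}
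Stationary laws at constant stepsize are studied in~\cite{can,lee}, and the stationary error of \IRONfi{} in~\cite{iron}. These stationary results concern strongly convex objectives, where there is no selection problem.

\emph{Implicit Langevin schemes.}
Large implicit steps for log-concave targets are analyzed in~\cite{hodgkinson,klatzer}, and a Metropolis correction is studied in~\cite{dobson}. Li, Abdulle and E~\cite{lae} showed that implicit methods can miss the effective dynamics of a stiff equation, because they distort the law of the fast variables. Theorem~\ref{thm:local} computes this effect exactly for \IRONfi.

\emph{Noise on a manifold of minimizers.}
Slow diffusion along such a manifold is described in~\cite{katzenberger,lwa,shalova}. Damian, Ma and Lee~\cite{damian} found a stepsize-dependent spectral regularizer for explicit gradient methods with label noise. The idea that the normal variance generates a tangential force comes from this literature. It is also known that small projected Gaussian steps sample the volume of a manifold~\cite{clv}. Our local estimate treats the inertial implicit scheme and is uniform up to \(\alpha=\infty\). Its proof uses a Poisson equation, as in~\cite{mst}.

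\emph{Random tilts and curvature.}
Minimizing a randomly tilted objective is a standard device~\cite{papandreou,berthet,areces}. The law of the maximizer of a Gaussian linear function over a convex body is its normalized Gauss curvature measure~\cite[Ch.~4]{schneider}. Counting all critical points of that function on a manifold gives the total absolute curvature of Chern and Lashof~\cite{chern}.

\emph{Positioning.}
These geometric measures are classical. We are not aware of earlier work that identifies them as stationary limits of an implicit integrator, or that describes the passage to them from \eqref{eq:hwang}.

\subsection{Contributions.}
First, we prove that the stationary law converges to the curvature measure of \(\operatorname{conv}S\) for every objective satisfying Assumption~\ref{ass:growth}. The bound is nonasymptotic (Theorem~\ref{thm:curv}).

Second, we characterize the \(O(1/\alpha)\) law for objectives with a unique minimizer. We also show that the quadratic constant of~\cite{iron} remains exact for almost every linear tilt of every such nonconvex or nonsmooth objective (Theorem~\ref{thm:rate}).

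Third, we compute the small-noise law on a manifold of minimizers for every \(\alpha\) (Theorem~\ref{thm:local}). We then join all regimes in one approximation that is uniform in \(\alpha\) (Theorem~\ref{thm:cross}).

Fourth, we treat arbitrary inexact inner solvers (Theorem~\ref{thm:solver}). This is needed because a global resolvent is an idealization when \(f\) is nonconvex. Theorems~\ref{thm:local}(i) and~\ref{thm:solver} do not use it.

\subsection{Notation.}
We write \(|\cdot|\) for the Euclidean norm, \(d_S\) for the distance to \(S\), and \(W_1\) for the Wasserstein distance. The vector \(\eta\) is standard Gaussian in \(\R^n\). The convex conjugate of \(f\) is \(f^*\). For a submanifold, \(\Pi_p\) and \(N_p\) are the tangent and normal projectors at \(p\). The second fundamental form in a normal direction \(y\) is \(\II_p(y)[v,v]=\ip{y}{c''(0)}\), where \(c\) is any curve in the submanifold with \(c(0)=p\) and \(c'(0)=v\).

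\subsection{Organization of the paper.}
Section~\ref{sec:model} rewrites the scheme and defines the limiting laws. Section~\ref{sec:theory} states the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

\section{Model: from the implicit step to three limiting laws}\label{sec:model}

\subsection*{Step 1: The recursion}
Eliminating the auxiliary variable from the scheme of~\cite{iron} gives
\begin{equation}\label{eq:scheme}
c_k=x_k+\beta(x_k-x_{k-1}),\qquad z_k=c_k+s\eta_k,\qquad x_{k+1}\in\prox_{\lambda f}(z_k).
\end{equation}
The \(\eta_k\) are independent copies of \(\eta\), and
\[
\beta=\frac1{1+2\alpha},\qquad \lambda=\frac{\alpha^2}{\mu(1+2\alpha)},\qquad s=\frac{\rho\,\alpha^{3/2}}{1+2\alpha}.
\]
Unless another solver is specified, \(\prox_{\lambda f}(z)\) is the set of global minimizers of \(\lambda f+\frac12|\cdot-z|^2\). Its elements are subgradients at \(z\) of the finite convex function
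\begin{equation}\label{eq:psi}
\psi_\lambda(z)=\max_x\big\{\ip zx-\lambda f(x)-\tfrac12|x|^2\big\}.
\end{equation}
It is therefore a single point for almost every \(z\), and \((x_k,x_{k-1})\) is a well-defined Markov chain.

\subsection*{Step 2: Two noise scales}
The noise tilts the objective by \(\varepsilon\eta_k\) and moves the center by \(s\eta_k\), where
\[
\varepsilon:=\frac s\lambda=\frac{\mu\rho}{\sqrt\alpha},\qquad s\sim\frac{\rho\sqrt\alpha}2\quad(\alpha\to\infty).
\]
The scale \(\varepsilon\) controls the distance to \(S\), and it decreases with \(\alpha\). The scale \(s\) controls the motion along \(S\), and it increases with \(\alpha\). A strongly convex objective reveals only the first.

\subsection*{Step 3: Three laws on the minimizers}
\paragraph{The curvature law.}
Let \(X_S(\eta)\) be the maximizer of \(\ip\eta\cdot\) over \(S\). It is almost surely unique, because the support function of \(S\) is differentiable almost everywhere. We denote its law by \(\kappa_S\), and the Gaussian width of \(S\) by \(\ell(S)=\E\ip\eta{X_S(\eta)}\).

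The measure \(\kappa_S\) is the normalized Gauss curvature measure of \(\operatorname{conv}S\), and it is carried by the extreme points. For a finite set, it gives each vertex of the hull its exterior solid angle. For a closed surface in \(\R^3\) with Gauss curvature \(K\), its density is \(K/(4\pi)\) where the surface touches the boundary of its hull, and zero elsewhere.

\paragraph{The projection walk.}
From \(p\in S\), move to the point of \(S\) nearest to \(p+s\eta\). We denote the stationary law of this walk by \(\omega_s\). The walk is \eqref{eq:scheme} with \(\beta=0\) and with \(f\) the indicator of \(S\). The proofs of Lemma~\ref{lem:stat} and of \eqref{eq:curv} below apply to it, with \(e=0\).

\paragraph{The weighted volume.}
Under Assumption~\ref{ass:mb}, let \(m_\alpha\) be the probability measure on \(M\) proportional to \(J_\alpha\,\vol\), where
\begin{equation}\label{eq:J}
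J_\alpha(p)=\det\Big(I+\frac{2\mu}{\alpha}H(p)^{-1}\Big)^{\frac1{2+\alpha}}
\det\Big(I+\frac{4\mu(1+\alpha)}{\alpha^2}H(p)^{-1}\Big)^{\frac{\alpha}{4+2\alpha}} .
\end{equation}
As \(\alpha\to0\), \(m_\alpha\) tends to \eqref{eq:hwang}. As \(\alpha\to\infty\), \(J_\alpha\to1\) uniformly, so \(m_\alpha\) tends to the normalized volume.

\section{Theory}\label{sec:theory}

\subsection{Basic estimates}
Assumption~\ref{ass:growth} is in force in this subsection. For \(r\ge0\) put
\[
a_r=\inf\{f(x)/d_S(x)^2:\ d_S(x)>r\}\in[0,\infty].
\]
For \(r>0\) we have \(a_r>0\), by lower semicontinuity on compact sets and by the growth at infinity. We say that \(f\) has \emph{quadratic growth} if \(a_0>0\).

\begin{lemma}[Distance to the minimizers]\label{lem:dist}
If \(a_r>0\) and \(x\in\prox_{\lambda f}(z)\), then
\(d_S(x)\le r+(|z|+D)/(\lambda a_r)\).
\end{lemma}

\begin{proof}
Let \(p\in S\) be nearest to \(x\). Comparing \(x\) with \(p\) in the subproblem gives
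\[
\lambda f(x)\le\tfrac12|p-z|^2-\tfrac12|x-z|^2\le\ip{z-p}{x-p}\le(|z|+D)\,d_S(x).
\]
If \(d_S(x)>r\), the left side is at least \(\lambda a_rd_S(x)^2\).
\end{proof}

\begin{lemma}[Stationary law]\label{lem:stat}
If \(\lambda a_1\ge6\), the chain has a unique invariant law and converges to it in total variation from every state. Let \(\nu_{\alpha,\rho}\) be its position marginal, and put \(e^2=\int d_S^2\,d\nu_{\alpha,\rho}\). If also \(\lambda a_r\ge6\), then
\begin{equation}\label{eq:e}
e\le2r+\frac{2}{a_r}\Big(\varepsilon\sqrt n+\frac{4D}\lambda\Big).
\end{equation}
In particular, \(e\to0\) as \(\alpha\to\infty\), uniformly for bounded \(\rho\).
\end{lemma}
\noindent\textbf{Proof.} See Appendix~\ref{app:stat}.

\medskip
The next lemma takes the place of resolvent contraction. It resembles stability estimates for optimal transport maps~\cite{gigli}, but it needs no regularity of the map \(X_S\).

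\begin{lemma}[Near-maximizers of a Gaussian linear function]\label{lem:near}
Let \(Y\) be any \(S\)-valued random vector, possibly dependent on \(\eta\). Put \(X=X_S(\eta)\) and \(\Delta=\E\ip\eta{X-Y}\). Then
\[
\E|Y-X|\le2\sqrt{\pi\,\ell(S)\,\Delta}.
\]
\end{lemma}

\begin{proof}
Let \(\eta'\) be a standard Gaussian vector independent of \((\eta,Y)\), and let \(t>0\). Testing the maximum at \(X\) and at \(Y\), and using \(\ip\eta{X-Y}\ge0\), gives
\[
\max_{p\in S}\ip{\eta+t\eta'}p\ \ge\ \ip{\eta+t\eta'}X+t\ip{\eta'}{Y-X}_+-\ip\eta{X-Y}.
\]
The left side has mean \(\sqrt{1+t^2}\,\ell(S)\le(1+t^2/2)\ell(S)\). The right side has mean \(\ell(S)+t\,\E|Y-X|/\sqrt{2\pi}-\Delta\). Hence \(\E|Y-X|\le\sqrt{2\pi}\,(t\ell(S)/2+\Delta/t)\). Take the infimum over \(t\).
\end{proof}

\subsection{Large steps on an arbitrary objective}

\begin{theorem}[Curvature law]\label{thm:curv}
Under Assumption~\ref{ass:growth}, if \(\lambda a_1\ge6\), then
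\begin{equation}\label{eq:curv}
W_1(\nu_{\alpha,\rho},\kappa_S)\ \le\ e+2\sqrt{\pi\,\ell(S)}\,\Big(\frac{(2D+3e)^2}{2s}+\sqrt n\,e\Big)^{1/2}.
\end{equation}
For fixed \(\rho\), the following hold as \(\alpha\to\infty\).
\begin{enumerate}
\item[(i)] \(\nu_{\alpha,\rho}\to\kappa_S\) in \(W_1\).
\item[(ii)] From any fixed initial state, the law of \(x_1\) is within \(O(\alpha^{-1/2})\) of \(\nu_{\alpha,\rho}\) in total variation.
\item[(iii)] If \(a_0>0\), then \(W_1(\nu_{\alpha,\rho},\kappa_S)=O(\alpha^{-1/4})\). The bound is uniform over objectives on \(\R^n\) with \(D\) bounded above and \(a_0\) bounded below. In this uniform statement the exponent \(1/4\) is optimal, already for \(n=2\).
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:curv}.

\paragraph{Takeaway.}
The limit depends on \(f\) only through \(\operatorname{conv}S\). Hessians, basin volumes and barrier heights play no role. An isolated minimizer that is a convex combination of other minimizers receives no limiting mass, however flat it is.

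\subsection{When the error is \(O(1/\alpha)\)}

\begin{theorem}[Stationary error without convexity]\label{thm:rate}
Let Assumption~\ref{ass:growth} hold, fix \(\rho\), and let \(\alpha\to\infty\).
\begin{enumerate}
\item[(i)] If \(f\ge c\,d_S^{\,q}\) near \(S\) for some \(c>0\) and \(q\ge2\), then \(e^2=O(\alpha^{-1/(q-1)})\).
\item[(ii)] If \(S\) is a single point, then \(e^2=O(1/\alpha)\) if and only if \(f\) has quadratic growth.
\item[(iii)] Suppose \(f^*\) has a second-order expansion at \(\theta\), with Hessian \(B\). Then \(f-\ip\theta\cdot\) has a unique minimizer, and the scheme applied to it satisfies
\[
\alpha e^2\longrightarrow\mu^2\rho^2\tr(B^2).
\]
The hypothesis holds for Lebesgue-almost every \(\theta\in\R^n\).
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:rate}.

\paragraph{Interpretation.}
For a quadratic with Hessian \(A\) we have \(B=A^{-1}\), and (iii) is the constant computed in~\cite{iron}. That formula therefore holds generically, with no convexity or smoothness at all.

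\subsection{Manifolds of minimizers: the law at every stepsize}
Under Assumption~\ref{ass:mb}, fix a sufficiently small \(r_0>0\), depending only on \(f\) and \(M\). A \emph{local solver} is any rule, not using future noise, with the following property. Whenever \(d_M(z)\le r_0\), it returns a point \(x\) such that
\begin{equation}\label{eq:localsolver}
x+\lambda\nabla f(x)=z,\qquad |x-z|\le r_0 .
\end{equation}
Such a point exists. Indeed, a minimizer of the subproblem over the ball of radius \(2r_0\) around \(z\) satisfies \(|x-z|\le d_M(z)\), so it is interior. If \(M=S\), the global resolvent is a local solver for the same reason.

\begin{theorem}[Small-noise law, uniformly in the stepsize]\label{thm:local}
Let Assumption~\ref{ass:mb} hold, and let \(\varphi\in C_c^\infty(\R^n)\).
\begin{enumerate}
\item[(i)] For every \(\alpha_0>0\) there are \(c,C>0\) with the following property. Let \(\alpha\ge\alpha_0\), \(s\le1\) and \(d_M(x_0)+|x_0-x_{-1}|\le c\). Then, for every local solver and every \(T\ge1\),
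\[
\Big|\frac1T\sum_{k=0}^{T-1}\E\varphi(x_k)-\int\varphi\,dm_\alpha\Big|\le C\Big(s+\frac1{Ts^2}+T\exp(-c/s^2)\Big).
\]
\item[(ii)] Suppose also that Assumption~\ref{ass:growth} holds and \(S=M\). There are \(\alpha_1=\alpha_1(f,\mu)\) and \(C\) such that, for all \(\alpha\ge\alpha_1\) and \(s\le1\),
\[
\Big|\int\varphi\,d\nu_{\alpha,\rho}-\int\varphi\,dm_\alpha\Big|\le Cs .
\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:local}.

\paragraph{Interpretation.}
Fluctuations normal to \(M\) push the iterates toward places where \(H\) is small. This force is proportional to their variance. Large implicit steps suppress that variance but do not suppress the tangential noise, so the preference for flat minima fades. Formula \eqref{eq:J} is obtained by integrating the exact stationary variance of the quadratic model with respect to the eigenvalue.

\begin{theorem}[The complete crossover]\label{thm:cross}
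Let Assumption~\ref{ass:growth} hold.
\begin{enumerate}
\item[(i)] If \(\alpha\to\infty\) and \(s\to s_0\in(0,\infty)\), then \(\nu_{\alpha,\rho}\to\omega_{s_0}\) in \(W_1\). Moreover, \(\omega_s\to\kappa_S\) as \(s\to\infty\).
\item[(ii)] If \(S\) is finite, or if \(S=M\) satisfies Assumption~\ref{ass:mb}, then \(\omega_s\) tends to the uniform law on \(S\) as \(s\to0\).
\item[(iii)] If \(S=M\) satisfies Assumption~\ref{ass:mb}, then, with \(s=s(\alpha,\rho)\),
\[
\lim_{\rho\to0}\ \sup_{\alpha\ge\alpha_1}\ W_1\Big(\nu_{\alpha,\rho},\ \frac{J_\alpha\,\omega_s}{\int J_\alpha\,d\omega_s}\Big)=0 .
\]
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:cross}.

\paragraph{Takeaway.}
At a small noise level, the stepsize moves the law on a manifold of minimizers through the following regimes. The first two rows are understood in the sense of Theorem~\ref{thm:local}(i).
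\begin{center}
\begin{tabular}{ll}
\toprule
Stepsize & Limiting law on the minimizers\\
\midrule
\(\alpha\to0\) (after \(\rho\to0\)) & flat-minima law, \(\det H^{-1/2}\,\vol\)\\
\(\alpha\) fixed & weighted volume, \(J_\alpha\,\vol\)\\
\(1\ll\alpha\ll\rho^{-2}\) & Riemannian volume\\
\(\alpha\rho^2\to4s_0^2\) & projection walk, \(\omega_{s_0}\)\\
\(\alpha\gg\rho^{-2}\) & curvature of the convex hull, \(\kappa_S\)\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Inexact and non-global inner solves}
We now allow any solver, not using future noise, that meets the residual test of~\cite{iron} with a fixed tolerance \(\delta\):
\begin{equation}\label{eq:res}
|x_{k+1}+\lambda\nabla f(x_{k+1})-z_k|\le\delta .
\end{equation}
We call the solver \emph{second-order} if also \(I+\lambda\nabla^2f(x_{k+1})\succeq-\delta I\). This is the usual second-order stopping test of a trust-region method.

For a \(j\)-dimensional submanifold \(Z\), the total absolute curvature measure is
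\[
\tau_Z(dp)=(2\pi)^{-j/2}\,\E\big|\det\II_p(N_p\eta)\big|\,\vol(dp).
\]
For \(j=0\) it is the counting measure. We call \(f\) \emph{Morse--Bott} if the components of its critical set are manifolds on whose normal spaces the Hessian is nonsingular.

\begin{theorem}[Curvature bounds every solver]\label{thm:solver}
Let \(f\in C^\infty(\R^n)\) satisfy \(\ip{\nabla f(x)}x\ge a|x|^2-b\) with \(a>0\). Fix \(\rho\) and the initial state. Let \(\nu\) be any limit point of the laws of \(x_{k(\alpha)}\) as \(\alpha\to\infty\). Here the times \(k(\alpha)\ge1\) and the solvers satisfying \eqref{eq:res} are arbitrary.
\begin{enumerate}
\item[(i)] If \(f\) is Morse--Bott with critical components \(Z_1,\dots,Z_m\), then \(\nu\le\sum_i\tau_{Z_i}\). If instead \(f\) is real analytic, the same bound holds for a finite partition of the critical set into manifolds that depends only on \(f\).
\item[(ii)] Let \(f\) be Morse--Bott and the solvers second-order. Suppose that every local minimizer of \(f\) is global. Suppose also that almost every linear function has a single local maximizer on \(S\). Then \(\nu=\kappa_S\).
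\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See Appendix~\ref{app:solver}.

\paragraph{Interpretation.}
No accurate inner solver can keep much mass on a nearly affine piece of a critical manifold. The condition on \(S\) in (ii) holds for convex hypersurfaces and for tori of revolution. On such landscapes, local second-order solves already produce the curvature law.

\section{Examples}\label{sec:examples}
The following are exact consequences of the theorems. We report no simulations.

\paragraph{Log-cosh regression.}
The nonconvex test in~\cite{iron} uses \(f(x)=\frac12|Au(x)-b|^2\) with \(u_i(x)=\log\cosh x_i\). Suppose that \(A\) has full column rank and that \(b=Au(x^\star)\), with no coordinate of \(x^\star\) equal to zero. Then \(S\) consists of the \(2^n\) sign changes of \(x^\star\). Convexity of \(\log\cosh\) gives \(f\ge c\,d_S^2\). With global resolvents, Theorem~\ref{thm:rate} therefore gives \(e^2=O(1/\alpha)\).

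\paragraph{Three wells.}
Let \(f(x)=x^4(x^2-1)^2\). As \(\rho\to0\), the flow puts all its mass on the flat minimizer \(0\). The projection walk with small \(s\) gives each of \(-1,0,1\) mass close to \(1/3\). The curvature law gives mass \(1/2\) to each of \(\pm1\) and none to \(0\).

\paragraph{An ellipse.}
Let \(f(x)=(x_1^2/L^2+x_2^2-1)^2\) with \(L>1\). Parametrize \(S\) by \((L\cos t,\sin t)\), whose speed is \(v(t)=(L^2\sin^2t+\cos^2t)^{1/2}\). The flat-minima, volume and curvature laws have densities in \(t\) proportional to \(1\), \(v\) and \(v^{-2}\). The density at the two tips is thus lower in the second regime than in the first, and highest in the third. Theorem~\ref{thm:solver}(ii) applies here.

\paragraph{Large steps can increase the variance.}
Let \(f=d_S^2\), where \(S\subset\R^n\) is a solid regular simplex with circumradius \(R\). This objective is convex and has a Lipschitz gradient. As \(\rho\to0\), the law of the flow tends to the uniform law on \(S\), whose total variance is \(R^2/(n+2)\). As \(\alpha\to\infty\), the law of the scheme tends to the uniform law on the vertices, whose total variance is \(R^2\).

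\section{Conclusion and future work}\label{sec:conclusion}
The error reduction produced by large implicit steps does not need convexity. For a unique minimizer, the \(O(1/\alpha)\) rate is equivalent to quadratic growth. When there are many minimizers, the stepsize also determines which ones are selected. The criterion changes from flatness to volume, and then to curvature.

Several questions remain. We have not identified the small-\(s\) limit of \(\omega_s\) on singular sets or on several manifolds of positive dimension. The constants in Theorem~\ref{thm:local} are not explicit in the dimension. Unbounded solution sets and mini-batch noise are outside our model.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Lemma~\ref{lem:stat}}\label{app:stat}
We have \(|c_k|\le2|x_k|+|x_{k-1}|\). Lemma~\ref{lem:dist} with \(r=1\) gives
\[
\Ltwo{x_{k+1}}\le\tfrac12\max\{\Ltwo{x_k},\Ltwo{x_{k-1}}\}+D+1+\tfrac16(s\sqrt n+D).
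\]
So the second moments stay bounded. The law of \(z_k\) depends continuously on the current state in total variation, so the chain is Feller. The Krylov--Bogolyubov argument yields an invariant law with finite second moments.

From every state, \((z_0,z_1)\) has a positive density on \(\R^{2n}\). The pair \((x_2,x_1)\) is a fixed function of \((z_0,z_1)\). The two-step transition laws are therefore mutually equivalent. Doob's theorem~\cite{kulik} states that an invariant law is then unique and attracts every state in total variation.

At stationarity \(\Ltwo{c_k}\le3(D+e)\). Lemma~\ref{lem:dist} gives
\[
e\le r+\frac{s\sqrt n+4D+3e}{\lambda a_r},
\]
and \eqref{eq:e} follows. For the last claim, let \(\alpha\to\infty\) and then \(r\to0\). \qed

\subsection{Proof of Theorem~\ref{thm:curv}}\label{app:curv}
Start the chain at stationarity. Put \(X=X_S(\eta_0)\), and let \(Y\) be a measurably chosen nearest point of \(S\) to \(x_1\). Since \(f(x_1)\ge0=f(X)\), optimality of \(x_1\) gives \(|x_1-z_0|\le|X-z_0|\). Expanding \(z_0=c_0+s\eta_0\) yields \(2s\ip{\eta_0}{X-x_1}\le|X-c_0|^2\). Therefore
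\[
\ip{\eta_0}{X-Y}\le\frac{|X-c_0|^2}{2s}+|\eta_0|\,d_S(x_1).
\]
Also \(\Ltwo{X-c_0}\le\Ltwo{X-x_0}+\Ltwo{x_0-x_{-1}}\le2D+3e\). Lemma~\ref{lem:near} and the bound \(\E|x_1-Y|\le e\) give \eqref{eq:curv}.

Claim (i) follows because \(e\to0\) and \(s\to\infty\). For (ii), note that \(\mathcal N(c,s^2I)\) and \(\mathcal N(0,s^2I)\) are within \(|c|/s\) in total variation. Apply this to the given center and to a stationary one. The law of \(x_1\) is then within \((|c_0|+3D+3e)/s\) of \(\nu_{\alpha,\rho}\). The upper bound in (iii) follows from \eqref{eq:curv} and from \eqref{eq:e} with \(r=0\).

\emph{Optimality of the exponent.}
The scheme commutes with translations, so we drop the normalization \(0\in S\). Let \(S\) be the vertex set of a regular \(2m\)-gon on the unit circle, and let \(S'\) be the set of even vertices. Put \(f=0\) on \(S\) and \(f=\frac12d_{S'}^2\) elsewhere. Then \(f\) is lower semicontinuous, \(D=2\) and \(a_0\ge\frac12\).

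At an odd vertex, the subproblem has value at least \(\frac12(|z|-1)^2\). The well of the nearest even vertex achieves the value
\[
\frac{\lambda}{2(1+\lambda)}d_{S'}(z)^2\le\frac{\lambda}{2(1+\lambda)}\Big((|z|-1)^2+\frac{\pi^2|z|}{m^2}\Big).
\]
The even well wins if \(\lambda\pi^2|z|/m^2<(|z|-1)^2\). In that case the new iterate is at distance \(d_{S'}(z)/(1+\lambda)\) from \(S'\).

For large \(\alpha\), the ratio \(|z_0|/s\) lies in a fixed compact subset of \((0,\infty)\) with probability at least \(0.9\). Choose \(m=\lceil K\alpha^{1/4}\rceil\) with \(K\) a large constant. Then \(d_{S'}(x_1)=O(\alpha^{-1/2})\) with probability at least \(0.9\). The law \(\kappa_S\) gives mass \(\frac12\) to the odd vertices, where \(d_{S'}\ge2/m\). Testing with the \(1\)-Lipschitz function \(\min\{d_{S'},2/m\}\) gives
\[
W_1(\nu_{\alpha,\rho},\kappa_S)\ge0.8/m-O(\alpha^{-1/2})\ge c\,\alpha^{-1/4}.\tag*{\qed}
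\]

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
\emph{(i)} The hypothesis gives \(a_r\ge c'r^{q-2}\) for \(0<r\le1\). Apply \eqref{eq:e} with \(r=\alpha^{-1/(2q-2)}\). For this choice \(\lambda a_r\to\infty\).

\emph{(ii)} Sufficiency is (i) with \(q=2\). Conversely, let \(S=\{0\}\) and \(e^2=O(1/\alpha)\). The function \(\psi_\lambda\) in \eqref{eq:psi} is convex and nonnegative, and \(\psi_\lambda(z_0)\le\ip{z_0}{x_1}\). At stationarity,
\[
\E\psi_\lambda(z_0)\le(s\sqrt n+3e)\,e=O(1).
\]
For large \(\alpha\) we have \(|c_0|\le s\) with probability at least \(\frac12\). The density of \(z_0\) is therefore at least \(c's^{-n}\) on the ball of radius \(2s\). For \(|z|\le s\), convexity bounds \(\psi_\lambda(z)\) by its average over the ball of radius \(s\) around \(z\). Hence \(\psi_\lambda\le K\) on \(\{|z|\le s\}\), with \(K\) independent of \(\alpha\). By \eqref{eq:psi},
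\[
\lambda f(x)+\tfrac12|x|^2\ge s|x|-K\qquad\text{for all \(x\) and all large \(\alpha\).}
\]
Given a small \(x\ne0\), choose \(\alpha\) so that \(s=(K+1)/|x|\). Then \(\lambda f(x)\ge\frac12\). Since \(\lambda=O(s^2)\), we obtain \(f(x)\ge c''|x|^2\) near \(0\). Thus \(a_0>0\).

\emph{(iii)} The function \(f^*\) is finite and convex. By Alexandrov's theorem~\cite[Thm.~13.51]{rw}, it has a second-order expansion at almost every point. Every minimizer of \(f-\ip\theta\cdot\) is a subgradient of \(f^*\) at \(\theta\), so the minimizer is unique at such a point. After normalization we may assume that \(\theta=0\), \(S=\{0\}\) and
\[
f^*(g)=\tfrac12\ip g{Bg}+o(|g|^2).
\]
The inequality \(f(x)\ge\ip gx-f^*(g)\), with \(g\) a small multiple of \(x\), shows that \(a_0>0\).

Let \(x\in\prox_{\lambda f}(z)\) and \(g=z/\lambda\), and let \(x_g\) minimize \(f-\ip g\cdot\). Comparison with the point \(0\) gives \(|x|,|x_g|\le|g|/a_0\). Comparison of \(x\) with \(x_g\) in the subproblem gives \(f(x)-\ip gx\le-f^*(g)+|x_g|^2/(2\lambda)\). Hence, for every \(h\),
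\[
f^*(g+h)\ge f^*(g)+\ip hx-C|g|^2/\lambda .
\]
Take \(h\) in the direction of \(x-Bg\), with \(|h|=t|g|\) and \(0<t\le1\). The expansion of \(f^*\) yields
\[
|x-Bg|\le\Big(Ct+\frac{o(1)+C/\lambda}t\Big)|g|\qquad(g\to0).
\]
Thus \(x=Bg+o(|g|)\) as \(g\to0\) and \(\lambda\to\infty\). At stationarity \(g/\varepsilon=\eta_0+c_0/s\), and \(c_0/s\to0\) in \(L^2\). The bound \(|x|\le|g|/a_0\) gives uniform integrability, so \(x_1/\varepsilon-B\eta_0\to0\) in \(L^2\). Hence \(e^2/\varepsilon^2\to\tr(B^2)\). \qed

\subsection{Proof of Theorem~\ref{thm:local}}\label{app:local}
All constants below are uniform in \(\alpha\ge\alpha_0\). Let \(P\) be the nearest-point projection onto \(M\), which is smooth near \(M\). Put \(R_p=(I+\lambda\nabla^2f(p))^{-1}\). The Hessian vanishes on tangent vectors, so \(R_p=\Pi_p+R_pN_p\). On the normal space, \((1+\lambda)R_p\) is the inverse of a convex combination of \(I\) and \(H(p)\). Hence \((1+\lambda)R_pN_p\) is bounded and Lipschitz in \(p\), uniformly in \(\lambda\).

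\paragraph{Step 1: expansion of the resolvent.}
Let \(p\in M\) and \(z=p+\zeta\) with \(|\zeta|\le r_0\). Let \(x\) satisfy \eqref{eq:localsolver}, and put \(q=P(x)\) and \(w=x-q\). We claim that
\begin{equation}\label{eq:expand}
q-p=\Pi_p\zeta+O(|\zeta|^2),\qquad w=R_pN_p\zeta+O\big(|\zeta|^2/(1+\lambda)\big).
\end{equation}
We have \(|w|\le2r_0\) and \(|q-p|\le4r_0\). The vector \(\hat w=(I+\lambda H(q))w\) is normal at \(q\), and \(|\hat w|\ge c(1+\lambda)|w|\). Expanding \(\nabla f\) at \(q\) in \eqref{eq:localsolver} gives
\[
\zeta=(q-p)+\hat w+E,\qquad|E|\le C\lambda|w|^2\le C|w|\,|\hat w|.
\]
Moreover \(|N_q(q-p)|\le C|q-p|^2\). For small \(r_0\), the vectors \(q-p\) and \(\hat w\) are therefore nearly orthogonal, and \(E\) is small compared with \(\hat w\). It follows that \(|q-p|+|\hat w|\le2|\zeta|\).

Projecting the identity now gives \(q-p=\Pi_p\zeta+O(|\zeta|^2)\) and \(\hat w=N_p\zeta+O(|\zeta|^2)\). Since \(w=R_qN_q\hat w\), the Lipschitz bound above proves \eqref{eq:expand}.

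\paragraph{Step 2: the fast variables.}
Put
\[
p_k=P(x_k),\quad w_k=x_k-p_k,\quad h_k=x_k-x_{k-1},\quad u_k=(w_k,h_k),\quad \varrho_k=|u_k|+s|\eta_k| .
\]
For fixed \(p\), define the \emph{frozen recursion} on \(\R^{2n}\) by
\begin{equation}\label{eq:frozen}
\zeta=N_pw+\beta h+s\eta,\qquad w'=R_pN_p\zeta,\qquad h'=R_p\zeta-N_pw .
\end{equation}
Write it as \(u'=A_pu+sB_p\eta\). When \(\varrho_k\) is small, \eqref{eq:expand} gives
\begin{equation}\label{eq:fast}
u_{k+1}=A_{p_k}u_k+sB_{p_k}\eta_k+O(\varrho_k^2),\qquad|p_{k+1}-p_k|\le C\varrho_k .
\end{equation}

In tangent directions the eigenvalues of \(A_p\) are \(0\) and \(\beta\). In a normal eigendirection of \(R_p\) with eigenvalue \(r<1\), they are the roots of \(t^2-r(1+\beta)t+r\beta\). These roots lie in the open unit disc, because \(r\beta<1\) and \(r(1+\beta)<1+r\beta\). The matrix \(A_p\) is continuous on the compact parameter set \(M\times[\alpha_0,\infty]\). Its powers therefore decay geometrically, uniformly over that set.

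Consequently, if \(Q_p\) is a symmetric matrix that is bounded and Lipschitz in \(p\), then so is
\begin{equation}\label{eq:lyap}
K_p[Q]=\sum_{j\ge0}(A_p^\top)^jQ_pA_p^j,\qquad\text{and}\qquad A_p^\top K_p[Q]A_p=K_p[Q]-Q_p .
\end{equation}
The quantity \(U_k=\ip{u_k}{K_{p_k}[I]u_k}^{1/2}\) is comparable to \(|u_k|\). By \eqref{eq:fast} and \eqref{eq:lyap}, there are \(r_1>0\) and \(\vartheta<1\) such that
\[
U_{k+1}\le\vartheta U_k+Cs|\eta_k|\qquad\text{whenever }\varrho_k\le r_1 .
\]

Replace \(\eta_k\) by \(\eta_k\mathbf 1\{s|\eta_k|\le r_2\}\), with \(r_2\) a small constant. This changes the first \(T\) steps with probability at most \(CT\exp(-c/s^2)\). The truncated noise is centered and has covariance \((1+O(s))I\). If \(|u_0|\) is small, induction gives \(\varrho_k\le r_1\) for all \(k\). Minkowski's inequality then gives
\begin{equation}\label{eq:moments}
\E\varrho_k^3\le C(\vartheta^{k}+s)^3 .
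\end{equation}
We use the truncated noise until the end of Step 5.

\paragraph{Step 3: increment of a test function.}
Let \(g\) be smooth on \(M\), and let \(G\in C_c^\infty(\R^n)\) equal \(g\circ P\) near \(M\). The error constants below depend on \(g\) only through its \(C^3\) norm. The function \(G\) is constant on normal fibers, which has three consequences:
\begin{itemize}
\item \(\nabla G(q+w)\) is tangent at \(q\) when \(w\) is small and normal at \(q\);
\item the normal--normal block of \(\nabla^2G(p)\) is zero;
\item the tangent--tangent block of \(\nabla^2G(p)\) is the Riemannian Hessian of \(g\).
\end{itemize}

Define \(\tilde x_k=x_k+\frac\beta{1-\beta}h_k\) and \(F=\lambda\nabla f(x_{k+1})=z_k-x_{k+1}\). The scheme gives
\[
(1-\beta)(\tilde x_{k+1}-\tilde x_k)=s\eta_k-F .
\]
Write \(p=p_k\). We expand \(\nabla f(x_{k+1})\) at \(p_{k+1}\). Its linear term is normal at that point, hence orthogonal to \(\nabla G(x_{k+1})\). Also \(\lambda|w_{k+1}|^2=O(\varrho_k^2)\) by \eqref{eq:expand}. Therefore
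\[
\ip{\nabla G(x_{k+1})}F=\tfrac\lambda2\nabla^3f(p)[\nabla g(p),w_{k+1},w_{k+1}]+O(\varrho_k^3).
\]
Put \(\bar x=(\tilde x_k+\tilde x_{k+1})/2\). Taylor expansion of \(G\) and \(\nabla G\) at \(p\) now gives
\begin{equation}\label{eq:incr}
\begin{aligned}
(1-\beta)\big(G(\tilde x_{k+1})-G(\tilde x_k)\big)
={}&s\ip{\nabla g(p)}{\eta_k}-\tfrac\lambda2\nabla^3f(p)[\nabla g(p),w_{k+1},w_{k+1}]\\
&+\nabla^2G(p)[x_{k+1}-p,F]\\
&+\nabla^2G(p)[\bar x-p,\,s\eta_k-F]+O(\varrho_k^3).
\end{aligned}
\end{equation}
By \eqref{eq:expand}, the vectors in the three quadratic terms may be replaced by their values under \eqref{eq:frozen}. The resulting error is \(O(\varrho_k^3)\). Let \(\E_k\) denote expectation given the past before \(\eta_k\) is drawn. The conditional mean of \eqref{eq:incr} then has the form
\[
\ip{u_k}{Q_pu_k}+s^2q_0(p)+O(\E_k\varrho_k^3+s^3),
\]
where \(Q_p\) is uniformly bounded and Lipschitz in \(p\).

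Introduce the corrector \(\chi_k=\ip{u_k}{K_{p_k}[Q]u_k}\), and put \(\Gamma_k=(1-\beta)G(\tilde x_k)+\chi_k\). By \eqref{eq:fast} and \eqref{eq:lyap},
\begin{equation}\label{eq:drift}
\E_k\Gamma_{k+1}-\Gamma_k=s^2\big(q_0(p)+\tr(B_p^\top K_p[Q]B_p)\big)+O(\E_k\varrho_k^3+s^3).
\end{equation}
The main term is exactly the mean of the three quadratic terms of \eqref{eq:incr} under the stationary law of the frozen Gaussian recursion.

\paragraph{Step 4: the stationary mean of the frozen recursion.}
In that recursion the tangent and normal components are independent and centered, and \(F\) is normal. The normal--normal block of \(\nabla^2G(p)\) vanishes. So only the tangent--tangent block contributes to the last two quadratic terms.

The tangent part of \(s\eta_k-F\) is \(s\Pi_p\eta_k\). The tangent part of \(\bar x-p\) is \(s\Pi_p\eta_k/(2(1-\beta))\) plus a vector independent of \(\eta_k\). These two terms thus contribute \(s^2\Delta_Mg/(2(1-\beta))\).

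Consider a normal eigendirection of \(\lambda H(p)\) with eigenvalue \(t\). Along it the frozen recursion is
\[
(1+t)w_{k+1}=(1+\beta)w_k-\beta w_{k-1}+s\eta_k .
\]
The Yule--Walker equations give the stationary variance \(s^2V(t)\), where
\[
V(t)=\frac{t+1+\beta}{t\,(t+1-\beta)(t+2+2\beta)} .
\]
Partial fractions and \(\beta=1/(1+2\alpha)\) give
\[
(1-\beta)V(t)=\frac1{2t}-\frac1{2+\alpha}\cdot\frac1{t+1-\beta}-\frac{\alpha}{4+2\alpha}\cdot\frac1{t+2+2\beta}=-\Psi'(t),
\]
where
\[
\Psi(t)=\frac1{2+\alpha}\log\Big(1+\frac{1-\beta}t\Big)+\frac\alpha{4+2\alpha}\log\Big(1+\frac{2+2\beta}t\Big).
\]
We have \((1-\beta)/\lambda=2\mu/\alpha\) and \((2+2\beta)/\lambda=4\mu(1+\alpha)/\alpha^2\). Hence \(\tr\Psi(\lambda H(p))=\log J_\alpha(p)\).

The positive eigenvalues of \(\nabla^2f(p)\) stay away from zero on \(M\). Let \(b_i\) be an orthonormal eigenbasis of \(\lambda H(p)\), with eigenvalues \(t_i\). The formula for the derivative of a spectral trace gives, for tangent \(v\),
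\[
\ip{\nabla\log J_\alpha}v=\lambda\sum_i\Psi'(t_i)\,\nabla^3f(p)[v,b_i,b_i].
\]
So the third-derivative term in \eqref{eq:incr} has mean \(s^2\ip{\nabla\log J_\alpha}{\nabla g}/(2(1-\beta))\). The main term in \eqref{eq:drift} is therefore
\[
\frac{s^2}{2(1-\beta)}\,\mathcal L_\alpha g(p),\qquad \mathcal L_\alpha g=\Delta_Mg+\ip{\nabla\log J_\alpha}{\nabla g}.
\]

\paragraph{Step 5: proof of (i).}
The operator \(\mathcal L_\alpha\) is elliptic and symmetric in \(L^2(m_\alpha)\), and \(M\) is connected. So the equation \(\mathcal L_\alpha g=\varphi-\int\varphi\,dm_\alpha\) has a smooth solution with mean zero. The functions \(\log J_\alpha\) are bounded in every \(C^j(M)\), uniformly in \(\alpha\ge\alpha_0\). The Poincar\'e inequality and elliptic regularity then bound \(g\) in \(C^3\), uniformly in \(\alpha\).

Take expectations in \eqref{eq:drift}, sum over \(k<T\), and divide by \(Ts^2\). The sequence \(\Gamma_k\) is bounded, so \eqref{eq:moments} gives
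\[
\Big|\frac1T\sum_{k<T}\E\varphi(p_k)-\int\varphi\,dm_\alpha\Big|\le C\Big(s+\frac1{Ts^2}\Big).
\]
Replacing \(p_k\) by \(x_k\) costs \(C(s+1/T)\). Undoing the truncation costs \(CT\exp(-c/s^2)\).

\paragraph{Step 6: proof of (ii).}
Here \(a_0>0\). Choose \(\alpha_1\) so that \(\lambda a_1\ge6\) and \((2\lambda a_0)^{-1/2}+2\beta\le\frac12\) for all \(\alpha\ge\alpha_1\). At stationarity put \(\Lambda=e+\beta\Ltwo{h_0}+s\sqrt n\), so that \(\Ltwo{d_S(z_0)}\le\Lambda\). Optimality gives
\[
\lambda f(x_1)+\tfrac12|x_1-z_0|^2\le\tfrac12d_S(z_0)^2 .
\]
Hence \(e\le(2\lambda a_0)^{-1/2}\Lambda\) and \(\Ltwo{h_1}\le2\Lambda\). It follows that \(\Lambda\le\Lambda/2+s\sqrt n\), so \(e+\Ltwo{h_0}\le Cs\).

By Chebyshev's inequality, the initial condition required in (i) fails with stationary probability \(O(s^2)\). Apply (i) with \(\alpha_0=\alpha_1\) and \(T=\lceil s^{-3}\rceil\), and use stationarity. \qed

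\subsection{Proof of Theorem~\ref{thm:cross}}\label{app:cross}
Second moments are bounded in all the limits below, so weak convergence implies convergence in \(W_1\).

\emph{(i)} Start at stationarity. Along a subsequence, \((x_0,\eta_0,x_1)\) converges in law to a triple \((x,\eta,x')\). Since \(e\to0\), both \(x\) and \(x'\) lie in \(S\). They have the same law, and \(\eta\) is independent of \(x\).

Since \(\beta\to0\), the inequality \(|x_1-z_0|\le d_S(z_0)\) shows in the limit that \(x'\) is a nearest point of \(S\) to \(x+s_0\eta\). That point is almost surely unique. So the law of \(x\) is invariant for the projection walk, and it equals \(\omega_{s_0}\). The same argument shows that \(\omega_s\) is continuous in \(s\). Finally, \eqref{eq:curv} with \(e=0\) gives \(\omega_s\to\kappa_S\) as \(s\to\infty\).

\emph{(ii)} For \(S=M\), let \(\alpha\to\infty\) at fixed \(s\) in Theorem~\ref{thm:local}(ii). By (i), the integrals of \(\varphi\) against \(\omega_s\) and against the normalized volume differ by at most \(Cs\).

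Now let \(S=\{p_1,\dots,p_m\}\), and let \(P_{ij}\) be the transition probabilities of the walk. Let \(q_{ij}=q_{ji}\) be the probability that a standard normal variable exceeds \(|p_i-p_j|/(2s)\). The Voronoi cell of \(p_j\) lies in the half-space of points at least as close to \(p_j\) as to \(p_i\). Thus \(P_{ij}\le q_{ij}\) for \(i\ne j\).

Suppose \(ij\) is an edge of a minimum spanning tree for the weights \(|p_i-p_j|^2\). Then the closed ball with diameter \([p_i,p_j]\) contains no other point of \(S\). Otherwise \(ij\) would be the strictly longest side of a triangle. So the Voronoi cell and the half-space agree near the midpoint of the edge. Conditioned on that half-space, \(p_i+s\eta\) concentrates at the midpoint as \(s\to0\). Hence \(P_{ij}=(1+o(1))q_{ij}\) for such edges.

The Markov chain tree formula~\cite[Ch.~6, Lemma~3.1]{fw} states that \(\omega_s(p_i)\) is proportional to
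\[
\sum_{\mathcal T}\ \prod_{(j\to l)\in\mathcal T}P_{jl},
\]
where \(\mathcal T\) runs over the spanning trees oriented toward \(i\). We have \(\log q_{jl}=-|p_j-p_l|^2/(8s^2)+O(\log(1/s))\). Trees that are not minimal are therefore negligible. The minimal trees contribute \((1+o(1))\sum_{\mathcal T}\prod q_{jl}\), which does not depend on \(i\).

\emph{(iii)} Take any sequence with \(\rho\to0\) and \(\alpha\ge\alpha_1\). Pass to a subsequence along which \(\alpha\to\alpha_*\in[\alpha_1,\infty]\) and \(s\to s_0\in[0,\infty]\). Then \(J_\alpha\to J_{\alpha_*}\) uniformly, with \(J_\infty=1\).

If \(s_0=0\), both measures tend to \(m_{\alpha_*}\), by Theorem~\ref{thm:local}(ii) and part (ii). If \(s_0>0\), then \(\alpha_*=\infty\). For finite \(s_0\), both measures tend to \(\omega_{s_0}\) by part (i). For \(s_0=\infty\), both tend to \(\kappa_S\), by \eqref{eq:curv} and Lemma~\ref{lem:stat}. \qed

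\subsection{Proof of Theorem~\ref{thm:solver}}\label{app:solver}
The critical set is compact. Taking the inner product of the residual in \eqref{eq:res} with \(x_{k+1}\) gives
\[
|x_{k+1}|\le\sqrt{b/a}+\frac{|z_k|+\delta}{\lambda a}.
\]
As in Appendix~\ref{app:stat}, second moments are bounded uniformly in \(k\) and in large \(\alpha\). Dividing \eqref{eq:res} by \(s\) yields
\[
\Ltwo{\varepsilon^{-1}\nabla f(x_{k+1})-\eta_k}=O(1/s)\to0 .
\]
Pass to a subsequence and use Skorokhod's representation. We obtain random points \(x^{(j)}\), with the laws of the chosen iterates, such that almost surely
\[
x^{(j)}\to x,\qquad\varepsilon_j^{-1}\nabla f(x^{(j)})\to\eta .
\]
Here \(x\) has law \(\nu\) and \(\eta\) is standard Gaussian. In particular, \(x\) is a critical point.

\emph{(i)} We first show that \(\eta\) is normal at \(x\) to the piece \(Z_i\) containing \(x\). In the Morse--Bott case, write \(x^{(j)}=p_j+w_j\), with \(p_j\in Z_i\) and \(w_j\) normal at \(p_j\). Then \(\nabla f(x^{(j)})=\nabla^2f(p_j)w_j+O(|w_j|^2)\). Nonsingularity gives
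\begin{equation}\label{eq:normal}
|w_j|=O(\varepsilon_j),\qquad\varepsilon_j^{-1}\nabla^2f(p_j)w_j\to\eta .
\end{equation}
So \(\eta\) is normal at \(x\).

In the analytic case we use a stratification satisfying Thom's condition \((a_f)\), which exists by~\cite{kp}. It partitions the compact critical set into finitely many manifolds \(Z_i\) with the following property. If noncritical points converge to \(x\in Z_i\), then every limit of their normalized gradients is normal to \(Z_i\) at \(x\). Since \(\eta\ne0\) almost surely, the claim follows again.

Thus, for every Borel set \(O\subset Z_i\),
\[
\nu(O)\le\E\,\#\{p\in O:\ \eta\text{ is normal to }Z_i\text{ at }p\}.
\]
The map \((p,y)\mapsto y\) from the normal bundle to \(\R^n\) has Jacobian \(|\det\II_p(y)|\). By the area formula, as in~\cite{chern}, the expectation equals
\[
\int_O\int_{y\perp T_pZ_i}|\det\II_p(y)|\,(2\pi)^{-n/2}\exp(-|y|^2/2)\,dy\,\vol(dp)=\tau_{Z_i}(O).
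\]

\emph{(ii)} Since \(1/\lambda=O(\varepsilon^2)\), the second-order test gives \(\nabla^2f(x^{(j)})\succeq-C\varepsilon_j^2I\). Hence \(\nabla^2f(x)\succeq0\). By the Morse--Bott property, \(x\) is a local minimizer, so \(x\in S\).

Differentiate the identity \(\nabla f=0\) twice along a curve in \(S\). For tangent \(v\) and normal \(w\), this gives
\[
\nabla^3f(p)[v,v,w]=-\II_p\big(\nabla^2f(p)w\big)[v,v].
\]
For unit tangent vectors \(v\) at \(p_j\) we therefore have
\[
-C\varepsilon_j^2\le\nabla^2f(x^{(j)})[v,v]=-\II_{p_j}\big(\nabla^2f(p_j)w_j\big)[v,v]+O(\varepsilon_j^2).
\]
Divide by \(\varepsilon_j\) and use \eqref{eq:normal}. This gives \(\II_x(\eta)\preceq0\).

By Sard's theorem, \(\eta\) is almost surely a regular value of the map \((p,y)\mapsto y\). So \(\II_x(\eta)\) is negative definite. This form is the Hessian of \(\ip\eta\cdot\) on \(S\) at its critical point \(x\). Hence \(x\) is a local maximizer of \(\ip\eta\cdot\) on \(S\). By hypothesis it is the only one, so \(x=X_S(\eta)\). \qed

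\end{document}
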